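\documentclass[pre,onecolumn,amssymb,amsmath,nobibnotes]{revtex4-1}

\newcommand{\erfc}{\operatorname{erfc}}
\newcommand{\Li}{\operatorname{Li}}
\newcommand{\Prob}{\operatorname{Prob}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}

\begin{document}

\title{An elementary proof of the three fluctuation regimes for the number of complex Ginibre eigenvalues in a disk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $N_r$ be the number of eigenvalues of an $N\times N$ complex Ginibre matrix in the centred disk of fixed radius $0<r<1$. Lacroix-A-Chez-Toine \emph{et al.} found that, for large $N$, its distribution has a Gaussian regime on the scale $N^{1/4}$, an intermediate regime on the scale $\sqrt N$ and a large deviation regime on the scale $N$. We give a short real-variable proof of the three regimes, of the matching of their rate functions, and of the leading behaviour of all the cumulants. We work with the ratio $\Prob(N_r=K)/\Prob(N_r=K-1)$. Two elementary inequalities, valid for every $N$, locate this ratio in terms of a single Poisson variable. The ordinary central limit theorem for that variable then gives the first two regimes in one formula, and the crude form of Stirling's formula gives the third. We also obtain the universal form of the cumulants for radial potentials, when the circle of radius $r$ lies in the bulk and the density is positive there.
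\end{abstract}

\maketitle

\section{Introduction}

The number of eigenvalues in a given domain is one of the oldest observables of random matrix theory. Its distribution, the \emph{full counting statistics}, measures the rigidity of the spectrum and also describes number fluctuations of trapped free fermions. For an interval in the bulk of the Gaussian Unitary Ensemble, the variance grows logarithmically \cite{DM} and the typical fluctuations are Gaussian \cite{CL}. They connect directly to the large deviations \cite{MMSV}.

The complex Ginibre ensemble \cite{Ginibre} behaves differently. Its eigenvalues have the joint density
\be\label{joint}
P_{\rm joint}(z_1,\dots,z_N)=\frac1{Z_N}\prod_{i<j}|z_i-z_j|^2\prod_{k=1}^N e^{-Nv(|z_k|)},\qquad v(u)=u^2,
\ee
and fill the unit disk when $N$ is large. Let $N_r$ count those with $|z_k|\le r$, and let $P_r(K,N)=\Prob(N_r=K)$. Lacroix-A-Chez-Toine \emph{et al.} \cite{source} found that the Gaussian regime of $P_r(K,N)$ is separated from the large deviation regime of Refs.~\cite{Shirai,ATW} by an intermediate one, which also governs the cumulants computed in Ref.~\cite{LMS}. For the infinite system, these regimes go back to Jancovici, Lebowitz and Manificat \cite{JLM}.

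The derivation in Ref.~\cite{source} inserts asymptotic forms of the incomplete Gamma function into a generating function and inverts it by the saddle-point method, without error estimates. Rigorous proofs have since appeared. The closest work to ours is that of Fenzl and Lambert \cite{FL}. They use Edgeworth expansions to establish mod-$\phi$ convergence in a complex strip, deduce precise tail estimates from a theorem based on Fourier inversion, and treat larger deviations separately. Charlier \cite{Charlier} expands the generating function using Temme's uniform asymptotics of the incomplete Gamma function. Both works obtain finer expansions than we do. The local Gaussian law is also known to follow from log-concavity (see Ref.~\cite{BF}, Proposition 3.2), and local large deviations for the infinite ensemble are derived from decoupled random walks in Ref.~\cite{BIM}.

Our purpose is to prove the results of Ref.~\cite{source} by a much more elementary route. To state them, we set
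\be\label{notation}
t=Nr^2,\qquad s=\sqrt{2N}\,r,\qquad \sigma^2=\frac{s}{\sqrt{2\pi}}=r\sqrt{\frac N\pi},\qquad x_K=\frac{K-t}{s}.
\ee
With $\Phi(y)=\frac12\erfc(y)$ and $f_\mu(q)=\ln(1-q+qe^{-\mu})+\mu q$, the two rate functions are
\begin{align}
\Psi_I(x)&=-\min_{\mu\in\mathbb R}\{\mu x+\chi(\mu)\},\qquad \chi(\mu)=\int_{-\infty}^\infty f_\mu(\Phi(y))\,dy,\label{PsiI}\\
\Psi_r(\kappa)&=\frac14\left|(r^2-\kappa)(r^2-3\kappa)-2\kappa^2\ln\frac{\kappa}{r^2}\right|,\qquad 0\le\kappa\le1.\label{Psir}
\end{align}

\medskip\noindent\textbf{Theorem.} \emph{Consider the complex Ginibre ensemble, fix $0<r<1$, and let $N\to\infty$.}

\emph{(a) Typical and intermediate fluctuations. For every fixed $A$, uniformly over the integers $K$ with $|x_K|\le A$,}
\be\label{main_a}
\ln P_r(K,N)=-\ln\sqrt{2\pi\sigma^2}-s\,\Psi_I(x_K)+o(1+s\,x_K^2).
\ee
\emph{In particular,}
\begin{align}
P_r(K,N)&=\frac{1+o(1)}{\sqrt{2\pi\sigma^2}}\,e^{-(K-t)^2/(2\sigma^2)} &&\text{for } K-t=O(N^{1/4}),\label{typical}\\
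\ln P_r(K,N)&=-\sqrt{2N}\,r\,\Psi_I(x_K)+o(\sqrt N) &&\text{for } K-t=O(\sqrt N).\label{intermediate}
\end{align}

\emph{(b) Atypical fluctuations. Uniformly over $0\le K\le N$,}
\be\label{main_b}
\ln P_r(K,N)=-N^2\,\Psi_r(K/N)+O\big((1+|K-t|)\ln N\big).
\ee

\emph{(c) Matching. The rate functions satisfy}
\be\label{main_c}
\Psi_I(x)\underset{x\to0}{\sim}\sqrt{\frac\pi2}\,x^2,\qquad
\Psi_I(x)\underset{|x|\to\infty}{\sim}\frac{|x|^3}3,\qquad
\Psi_r(\kappa)\underset{\kappa\to r^2}{\sim}\frac{|\kappa-r^2|^3}{6r^2}.
\ee

\emph{(d) Cumulants. One has $\langle N_r\rangle=t+O(1)$ and, for every fixed integer $p\ge2$,}
\be\label{main_d}
\langle N_r^p\rangle_c=-s\int_{-\infty}^\infty\Li_{1-p}\left(-\frac{\erfc(y)}{\erfc(-y)}\right)dy+o(s),
\ee
\emph{where $\Li_n$ is the polylogarithm. The integral vanishes for odd $p$.}
\medskip

Equations (\ref{typical}), (\ref{intermediate}) and (\ref{main_b}) are the three regimes of Ref.~\cite{source}. That paper also argues that Eq.~(\ref{main_d}) holds for other radial potentials, with a modified $s$. We prove this in Appendix \ref{app:radial}, for $r$ in the bulk in the sense specified there.

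The proof starts, as earlier ones do, from Kostlan's representation of $N_r$ as a sum of independent Bernoulli variables \cite{Kostlan}. It then makes two simplifications. First, the Bernoulli parameters are the tail probabilities of \emph{one} Poisson variable, and the cumulant generating function is a Lipschitz functional of this tail. The central limit theorem, with no rate of convergence, therefore gives its limit. Second, we never invert the generating function. At finite $N$, the logarithm of $P_r(K,N)/P_r(K-1,N)$ already solves the saddle-point equation up to one particle, so it is enough to sum these logarithms over $K$. This last fact is a form of Darroch's rule for the mode \cite{Darroch}, and its use for ratios of consecutive coefficients can be found in Pitman's survey \cite{Pitman}. We include its short proof.

Section \ref{sec:finite} contains the finite-$N$ formulas and the two inequalities. Section \ref{sec:large} derives parts (a), (b) and (d) from them. Section \ref{sec:current} comments on the link with diffusing particles, and Section \ref{sec:concl} concludes. The appendices give Kostlan's formula, the calculus behind part (c), and the extension to radial potentials.

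\section{Identities and inequalities for finite $N$}\label{sec:finite}

Let $X$ be a Poisson variable of mean $t$. For $1\le k\le N$, put
\be\label{Lk}
L_k=\Prob(X\ge k),\qquad M_k=1-L_k,\qquad w_k=L_k/M_k,
\ee
so that $w_1>\dots>w_N>0$. Integrating Eq.~(\ref{joint}) over the phases gives (see Appendix \ref{app:kostlan})
\be\label{GF}
\langle z^{N_r}\rangle=\prod_{k=1}^N(M_k+zL_k).
\ee
Thus $N_r$ is distributed as a sum of independent Bernoulli variables with parameters $L_k$. Writing $P_K$ for $P_r(K,N)$, and $e_K$ for the elementary symmetric polynomial of degree $K$, we get
\be\label{exact}
P_K=e_K(w_1,\dots,w_N)\prod_{k=1}^NM_k,\qquad
\chi_r(\mu,N):=\ln\big\langle e^{-\mu(N_r-\langle N_r\rangle)}\big\rangle=\sum_{k=1}^Nf_\mu(L_k).
\ee
Up to an affine function of $\mu$, $f_\mu(q)$ equals $-\Li_1(-e^{-\mu}q/(1-q))$. Since $z\partial_z\Li_n(z)=\Li_{n-1}(z)$, it follows that
\be\label{Li}
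(-\partial_\mu)^pf_\mu(q)\big|_{\mu=0}=-\Li_{1-p}\Big(-\frac q{1-q}\Big),\qquad
\langle N_r^p\rangle_c=-\sum_{k=1}^N\Li_{1-p}(-w_k)\qquad(p\ge2).
\ee
The mean is $\langle N_r\rangle=\sum_kL_k=\langle\min(X,N)\rangle$. From $(X-N)_+\le(X-t)^2/(N-t)$ we obtain
\be\label{mean}
0\le t-\langle N_r\rangle\le\frac{t}{N-t}=\frac{r^2}{1-r^2}.
\ee

Our main object is
\be
\mu_K=\ln\frac{P_K}{P_{K-1}},\qquad 1\le K\le N.
\ee
It satisfies the following two inequalities, in which the prime denotes $\partial_\mu$:
\begin{gather}
K-1\le\langle N_r\rangle-\chi_r'(\mu_K,N)\le K,\label{ineq1}\\
|\mu_K-\ln w_K|\le\ln N.\label{ineq2}
\end{gather}

\emph{Proof of Eq.~(\ref{ineq1}).} Let $S=B_1+\dots+B_N$ be a sum of independent Bernoulli variables with the tilted parameters $q_k=L_ke^{-\mu_K}/(M_k+L_ke^{-\mu_K})$. The middle term of Eq.~(\ref{ineq1}) is $\sum_kq_k$. By Eq.~(\ref{GF}), $\Prob(S=j)$ is proportional to $e^{-j\mu_K}P_j$, so the values $K-1$ and $K$ have the same probability $a>0$. Fix $k$ and let $b_j=\Prob(S-B_k=j)$. Then
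\be
a=q_kb_{K-2}+(1-q_k)b_{K-1}=q_kb_{K-1}+(1-q_k)b_K.
\ee
If $b_{K-1}<a$, both $b_{K-2}$ and $b_K$ exceed $a$. This is impossible, because the $b_j$ are proportional to elementary symmetric polynomials of positive numbers, for which Newton's inequalities \cite{HLP} give $b_{K-1}^2\ge b_{K-2}b_K$. Hence $b_{K-1}\ge a$, and
\be
\Prob(B_k=1\mid S=K)=\frac{q_kb_{K-1}}a\ge q_k,\qquad
\Prob(B_k=0\mid S=K-1)=\frac{(1-q_k)b_{K-1}}a\ge1-q_k.
\ee
Summing over $k$ gives $K\ge\sum_kq_k$ and $N-K+1\ge N-\sum_kq_k$. \hfill$\square$

\emph{Proof of Eq.~(\ref{ineq2}).} Every $K$-element subset of $\{1,\dots,N\}$ contains an index $k\ge K$. Every $(K-1)$-element subset misses an index $k\le K$. Removing or adding that index, and using that $w_k$ decreases, we find
\be
e_K\le e_{K-1}\sum_{k\ge K}w_k\le Nw_K\,e_{K-1},\qquad
e_{K-1}\le e_K\sum_{k\le K}\frac1{w_k}\le\frac N{w_K}\,e_K.
\ee
Since $e^{\mu_K}=e_K/e_{K-1}$, this is the claim. \hfill$\square$

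\section{Asymptotics for large $N$}\label{sec:large}

We use a few properties of $\chi$, which are checked in Appendix \ref{app:matching}. It is smooth and even, with $\chi''>0$ and $\chi''(0)=1/\sqrt{2\pi}$, and $\chi'$ maps $\mathbb R$ onto $\mathbb R$. Consequently $\Psi_I$ is smooth, $\Psi_I'$ is the inverse function of $\chi'$, and $\Psi_I(x)\sim\sqrt{\pi/2}\,x^2$ as $x\to0$.

\subsection{Cumulants}\label{sec:cumulants}

Let $Y=(\min(X,N)-t)/s$ and $\Phi_N(y)=\Prob(Y>y)$. This step function equals $L_k$ on the interval $[x_{k-1},x_k)$, of length $1/s$, for $1\le k\le N$. It equals $1$ to the left of these intervals and $0$ to the right. Since $f_\mu(0)=f_\mu(1)=0$, Eq.~(\ref{exact}) can be written exactly as
\be\label{integral}
\frac1s\,\chi_r(\mu,N)=\int_{-\infty}^\infty f_\mu(\Phi_N(y))\,dy.
\ee

By the central limit theorem for $X$, and because $(N-t)/s\to\infty$, the variable $Y$ converges in law to a centred Gaussian of variance $1/2$. In other words, $\Phi_N\to\Phi$ pointwise. Also $\langle Y^2\rangle\le\langle(X-t)^2\rangle/s^2=1/2$. Chebyshev's inequality, applied to $Y$ and to its limit, gives $|\Phi_N(y)-\Phi(y)|\le\min(1,y^{-2})$. By dominated convergence,
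\be\label{L1}
\int_{-\infty}^\infty|\Phi_N(y)-\Phi(y)|\,dy\longrightarrow0.
\ee

The function $f_\mu(q)$ is smooth on $\mathbb R\times[0,1]$. Each derivative $\partial_\mu^jf_\mu(q)$ is therefore Lipschitz in $q$, uniformly for bounded $\mu$, and it vanishes at $q=0$ and $q=1$. We may thus differentiate under the integral signs in Eqs.~(\ref{PsiI}) and (\ref{integral}), and Eq.~(\ref{L1}) gives, for every $j\ge0$,
\be\label{CGFlimit}
\frac1s\,\partial_\mu^j\chi_r(\mu,N)\longrightarrow\chi^{(j)}(\mu)\qquad\text{uniformly for bounded }\mu.
\ee
Taking $j=p$ and $\mu=0$, and using Eq.~(\ref{Li}), we obtain Eq.~(\ref{main_d}). The limit vanishes for odd $p$ because $\chi$ is even. With Eq.~(\ref{mean}), this proves part (d). In particular ${\rm Var}(N_r)\sim s\chi''(0)=\sigma^2$.

\subsection{Typical and intermediate fluctuations}

All the estimates in this subsection are uniform for $|x_K|\le A$. Such $K$ lie in $[1,N]$ once $N$ is large.

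Let $g_N(\mu)=\chi_r'(\mu,N)/s$. By Eqs.~(\ref{ineq1}) and (\ref{mean}),
\be\label{saddle}
g_N(\mu_K)=-x_K+O(1/s).
\ee
The functions $g_N$ are increasing and converge to $\chi'$, whose range is $\mathbb R$, so $\mu_K$ stays bounded. Moreover $g_N(0)=\chi'(0)=0$, and on bounded intervals $g_N'$ converges uniformly to $\chi''>0$. Integrating from $0$ gives $g_N(\mu)=(1+o(1))\chi'(\mu)$ uniformly on such intervals. Since $\chi'$ is odd, Eq.~(\ref{saddle}) becomes
\be
\chi'(-\mu_K)=x_K+o(|x_K|)+O(1/s).
\ee
Apply the locally Lipschitz function $\Psi_I'=(\chi')^{-1}$, and use $\Psi_I'(x_K)=s[\Psi_I(x_K)-\Psi_I(x_{K-1})]+O(1/s)$. This yields
\be\label{increment}
\mu_K=-s\,[\Psi_I(x_K)-\Psi_I(x_{K-1})]+o(|x_K|)+O(1/s).
\ee

We now sum Eq.~(\ref{increment}) between $K_0=\lfloor t\rfloor$ and $K$. There are at most $s|x_K|+1$ terms, and their indices $j$ satisfy $|x_j|\le|x_K|$. The errors add up to $o(sx_K^2)+O(|x_K|+1/s)$. This is $o(1+sx_K^2)$, because $|x|\le s^{-1/2}(1+sx^2)$. As $s\Psi_I(x_{K_0})=O(1/s)$, we obtain
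\be\label{shape}
\ln\frac{P_K}{P_{K_0}}=-s\,\Psi_I(x_K)+o(1+sx_K^2).
\ee

It remains to find $P_{K_0}$. Fix $B>1$. For $|K-t|\le B\sigma$, the quantity $sx_K^2$ is bounded, and the quadratic behaviour of $\Psi_I$ turns Eq.~(\ref{shape}) into
\be\label{gauss}
P_K=(1+o(1))\,P_{K_0}\,e^{-(K-t)^2/(2\sigma^2)}.
\ee
Summing over these $K$ gives
\be
\Prob(|N_r-t|\le B\sigma)=(1+o(1))\,\sigma P_{K_0}\int_{-B}^Be^{-u^2/2}\,du.
\ee
By part (d), $\langle(N_r-t)^2\rangle\sim\sigma^2$, so Chebyshev's inequality places the left side between $1-B^{-2}-o(1)$ and $1$. Letting $N\to\infty$ and then $B\to\infty$ shows that $\sigma P_{K_0}\to1/\sqrt{2\pi}$. Equations (\ref{shape}) and (\ref{gauss}) now become Eqs.~(\ref{main_a}) and (\ref{typical}), and Eq.~(\ref{intermediate}) follows from Eq.~(\ref{main_a}). This proves part (a).

\subsection{Atypical fluctuations}

Here we sum the same increments, estimated with Eq.~(\ref{ineq2}) instead of Eq.~(\ref{ineq1}). Let $\pi_j=e^{-t}t^j/j!$, so that $\pi_j/\pi_{j-1}=t/j$, and let $1\le K\le N$. Comparing each Poisson tail with its largest term gives
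\be
\begin{aligned}
K\le t:&\qquad \pi_K/N\le\pi_{K-1}\le M_K\le N\pi_K, &&\qquad L_K\ge\Prob(X\ge t),\\
K>t:&\qquad \pi_K\le L_K\le\pi_K\sum_{i\ge0}\Big(\frac K{K+1}\Big)^i\le(N+1)\pi_K, &&\qquad M_K\ge\Prob(X\le t).
\end{aligned}
\ee
The two probabilities on the right tend to $1/2$. Hence $\ln w_K$ equals $-\ln\pi_K$ in the first case and $\ln\pi_K$ in the second, up to $O(\ln N)$. From $\ln K!=K\ln K-K+O(\ln N)$ we get
\be\label{eta}
\ln\pi_K=-N\eta(K/N)+O(\ln N),\qquad \eta(\kappa)=r^2-\kappa+\kappa\ln\frac\kappa{r^2}\ge0.
\ee
Direct integration shows that the function in Eq.~(\ref{Psir}) is $\Psi_r(\kappa)=|\int_{r^2}^\kappa\eta(u)\,du|$, so $\Psi_r'(\kappa)=\sgn(\kappa-r^2)\,\eta(\kappa)$. Equation (\ref{ineq2}) therefore gives, uniformly in $K$,
\be
\mu_K=-N\Psi_r'(K/N)+O(\ln N)=-N^2\Big[\Psi_r\Big(\frac KN\Big)-\Psi_r\Big(\frac{K-1}N\Big)\Big]+O(\ln N).
\ee
The second equality holds because $|\Psi_r''(u)|=|\ln(u/r^2)|$ has integral $O(N^{-1}\ln N)$ over any subinterval of $[0,1]$ of length $1/N$.

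Sum between $K_0$ and $K$. There are at most $|K-t|+1$ terms, $N^2\Psi_r(K_0/N)=O(1)$, and $\ln P_{K_0}=O(\ln N)$ by part (a). This proves part (b), including the endpoints $K=0$ and $K=N$.

\section{Relation to the current of independent particles}\label{sec:current}

Reference \cite{source} observes that $\chi$ also describes the current of independent Brownian particles with quenched initial positions \cite{DG}, and asks whether there is a direct correspondence. Equation (\ref{Lk}) provides one on a lattice. It is a rewording of Kostlan's result, which is interpreted as a decoupled Poisson process in Ref.~\cite{BIK}.

Place one particle on each of the sites $-1,\dots,-N$, and let the particles jump one step to the right, independently and at rate one. The particle starting from $-k$ has crossed the bond $(-1,0)$ by time $t$ with probability $L_k$. Thus $N_r$ has exactly the law of the integrated current through this bond at time $t=Nr^2$. In the frame moving with their mean velocity, the particles have density one and diffusion constant $D=1/2$. The prefactor $2\sqrt{Dt}$ of $\chi$ in the diffusive problem is then our $s$.

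\section{Conclusions}\label{sec:concl}

For fixed $0<r<1$, the three regimes of $N_r$ all follow from summing $\ln(P_K/P_{K-1})$. Near the mean, Eq.~(\ref{ineq1}) and the central limit theorem determine these increments. Far from it, Eq.~(\ref{ineq2}) and Stirling's formula do. The argument uses no expansion of special functions and no complex analysis.

We have not tried to recover the correction terms of Refs.~\cite{FL,Charlier}. The matching in part (c) is, as in Ref.~\cite{source}, a statement about rate functions. For the probabilities themselves, the theorem gives the leading behaviour when $K-t=O(\sqrt N)$ and when $|K-t|\gg\sqrt{N\ln N}$. This includes every scale $N^\gamma$ with $0\le\gamma\le1$, but not the logarithmic window between these two ranges.

\appendix

\section{The generating function for finite $N$}\label{app:kostlan}

We recall Kostlan's computation \cite{Kostlan}, for a general radial potential $v$. Expand the Vandermonde determinant in Eq.~(\ref{joint}) and its conjugate as sums over permutations. Against a function of the moduli, the phase integrals remove every term in which the two permutations differ. For a bounded function $h$, the $N!$ remaining terms contribute equally to $\langle\prod_ih(|z_i|)\rangle$. Normalising with $h=1$ gives
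\be
\Big\langle\prod_{i=1}^Nh(|z_i|)\Big\rangle=\prod_{k=1}^N\frac{\int_0^\infty h(u)\,u^{2k-1}e^{-Nv(u)}\,du}{\int_0^\infty u^{2k-1}e^{-Nv(u)}\,du}.
\ee
Taking $h=z$ on $[0,r]$ and $h=1$ elsewhere yields Eq.~(\ref{GF}) with
\be\label{Lgeneral}
L_k=\frac{\int_0^ru^{2k-1}e^{-Nv(u)}\,du}{\int_0^\infty u^{2k-1}e^{-Nv(u)}\,du}.
\ee
For $v(u)=u^2$ this equals $\int_0^ta^{k-1}e^{-a}\,da/(k-1)!$. It is the probability that a rate-one Poisson process has made its $k$th jump by time $t$, namely $\Prob(X\ge k)$.

\section{The function $\chi$ and the matching of the rate functions}\label{app:matching}

The function $\chi$ is smooth, since one may differentiate under the integral sign as explained in Section \ref{sec:cumulants}. For $0<q<1$, $\partial_\mu^2f_\mu(q)$ is the variance of a nondegenerate Bernoulli variable, so $\chi''>0$. If $G$ and $G'$ are independent centred Gaussians of variance $1/2$, then
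\be
\chi''(0)=\int_{-\infty}^\infty\Phi(y)(1-\Phi(y))\,dy=\langle(G-G')_+\rangle=\frac1{\sqrt{2\pi}}.
\ee
Pairing $y$ with $-y$ in Eq.~(\ref{PsiI}) gives, as in Ref.~\cite{source},
\be\label{even}
\chi(\mu)=\int_0^\infty\ln\big[1+4\sinh^2(\mu/2)\,\Phi(y)(1-\Phi(y))\big]\,dy,
\ee
so $\chi$ is even.

For $\mu\ge1$, substitute $y=\sqrt\mu\,u$ in Eq.~(\ref{even}) and divide by $\mu^{3/2}$. Since $\ln\Phi(y)\sim-y^2$ as $y\to\infty$, the new integrand tends to $(1-u^2)_+$ as $\mu\to\infty$. Since $\Phi(y)\le e^{-y^2}$ for $y\ge0$, it is at most
\[
\mu^{-1}\ln\big(1+e^{\mu(1-u^2)}\big)\le\ln\big(1+e^{1-u^2}\big).
\]
By dominated convergence,
\be\label{chi_large}
\chi(\mu)\sim\tfrac23|\mu|^{3/2}\qquad(|\mu|\to\infty).
\ee
A convex function with this growth has a derivative that is unbounded above and below, so $\chi'$ is a smooth increasing bijection of $\mathbb R$.

By evenness, $\Psi_I(x)=\max_\mu\{\mu x-\chi(\mu)\}$ is the Legendre transform of $\chi$. Hence $\Psi_I'=(\chi')^{-1}$, $\Psi_I(0)=\Psi_I'(0)=0$ and $\Psi_I''(0)=\sqrt{2\pi}$. This gives the first relation in Eq.~(\ref{main_c}).

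For any $0<\delta<1$, Eq.~(\ref{chi_large}) places $\chi$ between $\frac23(1-\delta)|\mu|^{3/2}-C_\delta$ and $\frac23(1+\delta)|\mu|^{3/2}+C_\delta$. The Legendre transform reverses inequalities and sends $\frac23c|\mu|^{3/2}$ to $|x|^3/(3c^2)$. Letting $|x|\to\infty$ and then $\delta\to0$ gives the second relation.

The third relation follows by integrating $\eta(\kappa)\sim(\kappa-r^2)^2/(2r^2)$. This proves part (c). The regimes match because, with $\kappa=K/N$,
\be
s\sqrt{\frac\pi2}\,x_K^2=\frac{(K-t)^2}{2\sigma^2},\qquad s\,\frac{|x_K|^3}3=N^2\,\frac{|\kappa-r^2|^3}{6r^2}.
\ee

\section{Other radial potentials}\label{app:radial}

Let $v$ in Eq.~(\ref{joint}) be continuous on $[0,\infty)$ and twice continuously differentiable near a fixed $r>0$, with $v(u)/\ln u\to\infty$ as $u\to\infty$. Put
\[
\tau=\frac{rv'(r)}2,\qquad \rho(r)=\frac{v'(r)+rv''(r)}{4\pi r}.
\]
We assume that $r$ lies in the bulk, in the following sense: $0<\tau<1$, $\rho(r)>0$, and $u=r$ is the only global minimiser of $v(u)-2\tau\ln u$. The last condition holds whenever $v$ is differentiable on $(0,\infty)$ and $uv'(u)$ is strictly increasing. Under these assumptions, \emph{Eqs.~(\ref{main_d}) and (\ref{CGFlimit}) hold with $s=r\sqrt{2\pi N\rho(r)}$.} This is the universality asserted in Ref.~\cite{source}, where a bulk condition is implicit. See Refs.~\cite{ABE,ABES,Noda} for related results on radial potentials.

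Set $x_k=(k-N\tau)/s$ and define the step function $\Phi_N$ as in Section \ref{sec:cumulants}, now with the $L_k$ of Eq.~(\ref{Lgeneral}). Equation (\ref{integral}) is unchanged, so only Eq.~(\ref{L1}) needs proof.

The function $U(a)=v(re^a)-v(r)-2\tau a$ is positive for $a\ne0$, behaves as $2\pi r^2\rho(r)a^2$ near $0$, and grows at least linearly at $\pm\infty$. Therefore $U_N(\xi)=NU(\xi/s)$ converges locally uniformly to $\xi^2$, and $U_N(\xi)\ge c\min(\xi^2,s|\xi|)$ for some $c>0$. Substituting $u=re^{\xi/s}$ in Eq.~(\ref{Lgeneral}) gives
\be
L_k=\frac{\int_{-\infty}^0e^{2x_k\xi-U_N(\xi)}\,d\xi}{\int_{-\infty}^\infty e^{2x_k\xi-U_N(\xi)}\,d\xi}.
\ee
If $x_k\to y$, the integrands are eventually bounded by $e^{C|\xi|-c\xi^2}+e^{-|\xi|}$, and dominated convergence gives $L_k\to\Phi(y)$. Since $x_0\to-\infty$ and $x_N\to\infty$, it follows that $\Phi_N\to\Phi$ pointwise.

For $x_k\ge0$, the numerator is at most $\int e^{-U_N}=O(1)$ and the denominator is at least $e^{2x_k}\int_1^2e^{-U_N}$. Thus $L_k\le Ce^{-2x_k}$. In the same way, $M_k\le Ce^{-2|x_k|}$ for $x_k\le0$. Hence $|\Phi_N(y)-\Phi(y)|\le C'e^{-2|y|}$ for all large $N$, and Eq.~(\ref{L1}) follows by dominated convergence.

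\end{document}
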